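\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad \hfill$\Box$\vspace{2ex}}
\def \bR {{\mathbb R}}
\def \be {{\boldsymbol e}}
\def \bb {{\boldsymbol b}}
\def \bx {{\boldsymbol x}}
\def \by {{\boldsymbol y}}
\def \bu {{\boldsymbol u}}
\def \bv {{\boldsymbol v}}
\def \bA {{\boldsymbol A}}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\begin{frontmatter}

\title{A short derivation of the proximal operator of the $q$-th power of the $\ell_{1,q}$-norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short, self-contained proof of the theorem of Lin, Chen, Feng and Liu that characterizes the proximal operator of the $\ell_{1,q}^q$ penalty for $0<q<1$. The proof compares a minimizer with three explicit vectors. It uses neither subdifferential calculus nor the known proximal operator of $|\cdot|^q$. The same argument enlarges both regions in which the theorem gives a single formula.
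\end{abstract}

\end{frontmatter}

\section{Introduction}

In many regression and recovery problems the unknowns come in groups, few groups are active, and the active groups are themselves sparse. For a partition $\mathcal{G}_1,\ldots,\mathcal{G}_r$ of the coordinates of $\bR^l$, a standard model of this situation is
\begin{equation}\label{Model}
\min_{\bx\in\bR^l}\ \frac12\|\bA\bx-\bb\|_2^2+\nu\|\bx\|_{1,q}^q,
\qquad \|\bx\|_{1,q}^q:=\sum_{i=1}^r\|\bx_{\mathcal{G}_i}\|_1^q,
\end{equation}
with data $\bA,\bb$ and parameters $\nu>0$, $0<q<1$. It is known as the group bridge \cite{Huang2009} or as $\ell_{1,q}$ regularization \cite{Hu2017}. A proximal gradient step for \eqref{Model} splits over the groups, and on each group one has to evaluate an operator of the form
\[
\prox_{\nu\|\cdot\|_1^q}(\by):=\arg\min_{\bu\in\bR^n}J_{\by}(\bu),
\qquad J_{\by}(\bu):=\nu\|\bu\|_1^q+\frac12\|\bu-\by\|_2^2 .
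\]

The case $n=1$ is well understood \cite{Marjanovic2012,Chen2016,Shen2026}, and powers $q>1$ are treated in \cite{Prater2023}. Formulas for $q\in\{\frac12,\frac23\}$ were stated in \cite{Hu2017}. Lin, Chen, Feng and Liu corrected them and characterized the operator for all $0<q<1$ \cite[Theorem 3.1]{Lin2025}. Theirs is the only proof of that theorem known to us. It starts from the nonsmooth first-order condition and from the description of $\prox_{\nu|\cdot|^q}$ in \cite{Chen2016}. It then analyzes an auxiliary scalar objective for each support size, and excludes partial supports at large inputs through the monotonicity and scaling of $\prox_{\nu|\cdot|^q}$.

Here the seven preparatory statements on that route \cite[Lemmas 2.1, 2.8, 2.9, Corollary 2.2, Propositions 2.3, 2.11, 2.12]{Lin2025} are replaced by one lemma with three short parts. The main saving comes from the bound
\[
\|\bu\|_1\ge(2\nu(1-q))^{1/(2-q)}\quad\text{for every nonzero minimizer }\bu.
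\]
It does not depend on the support of $\bu$, and each of the two explicit cases of the theorem follows from it in one line.

The individual devices are familiar. Replacing a concave penalty by its tangent is the local linear approximation of \cite{Zou2008}, and it underlies the weighted Lasso form of the group bridge \cite{Huang2009}. Inserting the optimality condition into the objective and comparing with the origin is the usual way to find the scalar threshold \cite{Marjanovic2012,Chen2016}, and it is applied to $\ell_1-\ell_2$ in \cite[Lemma 1]{Lou2018}. Lower bounds for nonzero entries or groups in related models appear in \cite{ChenXuYe2010,Feng2020}. The thresholded form of the minimizers and the equation for their $\ell_1$-norm are in \cite{Lin2025}, and are proved again below.

Section \ref{Section2} fixes the notation and proves the lemma. Section \ref{Section3} deduces the theorem and explains how one definition in \cite{Lin2025} has to be read. Section \ref{Section4} concludes.

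\section{Preliminaries}\label{Section2}

Fix $\nu>0$ and $0<q<1$, and put $[n]:=\{1,\ldots,n\}$. Signed permutations preserve both norms in $J_{\by}$, so we may assume that
\[
\by\in\bR^n_{\downarrow}:=\{\by\in\bR^n: y_1\ge\cdots\ge y_n\ge0\}.
\]
Write $\|\by\|_{(s)}:=y_1+\cdots+y_s$. The symbols ${\bf 0}_n$, ${\bf 1}_n$ and $\be_1$ stand for the zero vector, the all-ones vector and the first coordinate vector, and $\|\bu\|_0$ counts the nonzero entries of $\bu$. Maxima of vectors and the strict inequality $\succ$ are taken entrywise.

\subsection{The constants and the candidate set}

Let $\varphi(t):=\nu t^q$ for $t\ge0$. On $(0,\infty)$ its derivative $\varphi'(t)=\nu qt^{q-1}$ is positive, decreasing and strictly convex. For $s\in[n]$, the function
\[
g_s(t):=t+s\varphi'(t),\qquad t>0,
\]
is strictly convex, tends to $+\infty$ at both ends, and has minimum value
\[
\widetilde{t}(s):=\frac{2-q}{1-q}\big(\nu sq(1-q)\big)^{\frac1{2-q}}.
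\]
When $\|\by\|_{(s)}\ge\widetilde{t}(s)$, define
\begin{equation}\label{csDef}
a_s:=\text{the largest root of } g_s(t)=\|\by\|_{(s)},\qquad c_s:=\varphi'(a_s)=\nu qa_s^{q-1}.
\end{equation}
The candidate set of \cite{Lin2025} (see Subsection \ref{Reading}) is
\begin{equation}\label{SDef}
S_q(\by):=\Big\{\max\{\by-c_s{\bf 1}_n,{\bf 0}_n\}:\ s\in[n],\ \|\by\|_{(s)}\ge\widetilde{t}(s),\ y_s>c_s\ge y_{s+1}\Big\},
\end{equation}
where $y_{n+1}:=0$. Finally, let
\[
\rho:=(2\nu(1-q))^{\frac1{2-q}},\qquad c_{\nu,q}:=\frac{2-q}{2(1-q)}\,\rho .
\]
Substituting $\nu\rho^{q-2}=\frac1{2(1-q)}$ gives
\begin{equation}\label{Const}
c_{\nu,q}=\frac\rho2+\nu\rho^{q-1}=g_1(\rho),\qquad
\varphi'(\rho)=\frac{q}{2-q}\,c_{\nu,q},\qquad
g_1'(\rho)=1-\frac q2>0 .
\end{equation}
In particular, $g_1$ increases on $[\rho,\infty)$, and $\widetilde{t}(1)<c_{\nu,q}$.

\subsection{Properties of a nonzero element of $\prox_{\nu\|\cdot\|_1^q}(\by)$}

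\begin{lemma}\label{Key}
Let $\by\in\bR^n_{\downarrow}$ and let $\bu\ne{\bf 0}_n$ minimize $J_{\by}$. Put $a:=\|\bu\|_1$, $s:=\|\bu\|_0$ and $\lambda:=\varphi'(a)$. Then
\begin{itemize}
\item[(i)] $\bu=\max\{\by-\lambda{\bf 1}_n,{\bf 0}_n\}$, and hence $y_s>\lambda\ge y_{s+1}$;
\item[(ii)] $a\ge\rho$;
\item[(iii)] $a$ is the largest root of $g_s(t)=\|\by\|_{(s)}$.
\end{itemize}
In particular, $\lambda=c_s$ and $\bu\in S_q(\by)$.
\end{lemma}
\begin{proof}
(i) The concave function $\varphi$ lies below its tangent at $a$, so
\[
J_{\by}(\bu)\le J_{\by}(\bv)\le\varphi(a)+\lambda(\|\bv\|_1-a)+\frac12\|\bv-\by\|_2^2
\qquad\text{for all }\bv\in\bR^n,
\]
with equality throughout at $\bv=\bu$. Thus $\bu$ minimizes the right-hand side. That is, each $u_i$ minimizes $\lambda|t|+\frac12(t-y_i)^2$, and so $u_i=\max\{y_i-\lambda,0\}$.

(ii) By (i), $\bu^{\top}\by=\|\bu\|_2^2+\lambda a=\|\bu\|_2^2+\nu qa^q$. Since $\|\bu\|_2\le a$,
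\[
0\ge J_{\by}(\bu)-J_{\by}({\bf 0}_n)=\nu(1-q)a^q-\frac12\|\bu\|_2^2\ge\frac{a^q}2\big(\rho^{2-q}-a^{2-q}\big).
\]

(iii) Summing the entries in (i) gives $a=\|\by\|_{(s)}-s\lambda$, so $a$ is a root. Suppose that $b>a$ is another root and put $\mu:=\varphi'(b)<\lambda$. Then $s(\lambda-\mu)=b-a$. The vector $\bv:=(y_1-\mu,\ldots,y_s-\mu,0,\ldots,0)^{\top}$ is nonnegative and has $\|\bv\|_1=b$. Hence
\begin{align*}
J_{\by}(\bv)-J_{\by}(\bu)&=\varphi(b)-\varphi(a)-\frac s2(\lambda^2-\mu^2)\\
&=\int_a^b\varphi'(t)\,dt-(b-a)\,\frac{\varphi'(a)+\varphi'(b)}2<0,
\end{align*}
because the strictly convex function $\varphi'$ lies strictly below its chord on $(a,b)$. This contradicts the minimality of $\bu$.
\end{proof}

\section{The proximal operator of the $\ell_{1,q}^q$ penalty}\label{Section3}

\subsection{Main result}

Formula \eqref{Main} below is \cite[Theorem 3.1]{Lin2025}. The sentence after it is a strengthening that needs no further argument.

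\begin{theorem}\label{MainTh}
For ${\bf 0}_n\ne\by\in\bR^n_{\downarrow}$,
\begin{equation}\label{Main}
\prox_{\nu\|\cdot\|_1^q}(\by)=
\begin{cases}
\{{\bf 0}_n\}, & \text{if } \|\by\|_1\le\frac{2-q}{1-q}(\nu q(1-q))^{\frac1{2-q}},\\[2pt]
\{\by-c_n{\bf 1}_n\}, & \text{if } \by\succ c_{\nu,q}{\bf 1}_n,\\[2pt]
\arg\min\limits_{\bu\in S_q(\by)}J_{\by}(\bu), & \text{if } \|\by\|_\infty>c_{\nu,q},\ \by\nsucc c_{\nu,q}{\bf 1}_n,\\[2pt]
\arg\min\limits_{\bu\in\{{\bf 0}_n\}\cup S_q(\by)}J_{\by}(\bu), & \text{otherwise}.
\end{cases}
\end{equation}
Moreover, the first formula holds whenever $\|\by\|_1<c_{\nu,q}$, and the second holds whenever $y_1>c_{\nu,q}$ and $y_n>\frac q{2-q}c_{\nu,q}$.
\end{theorem}
\begin{proof}
The function $J_{\by}$ is continuous and coercive, so it has minimizers. By Lemma \ref{Key} they all lie in $\{{\bf 0}_n\}\cup S_q(\by)$. This proves the fourth formula, for every $\by$.

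If $\|\by\|_\infty=y_1>c_{\nu,q}$, then ${\bf 0}_n$ is not a minimizer, since by \eqref{Const}
\begin{equation}\label{Test}
J_{\by}(\rho\be_1)-J_{\by}({\bf 0}_n)=\nu\rho^q+\frac{\rho^2}2-\rho y_1=\rho\,(c_{\nu,q}-y_1).
\end{equation}
This proves the third formula.

If in addition $y_n>\frac q{2-q}c_{\nu,q}$, then in the notation of Lemma \ref{Key} every minimizer has
\[
\lambda=\varphi'(a)\le\varphi'(\rho)<y_n .
\]
So it has $s=n$ and equals $\by-c_n{\bf 1}_n$. As $\frac q{2-q}<1$, this covers the second case.

Finally, a nonzero minimizer can exist only if
\[
\|\by\|_1\ge\|\by\|_{(s)}=g_s(a)\ge g_1(a)\ge g_1(\rho)=c_{\nu,q}.
\]
As $\widetilde{t}(1)<c_{\nu,q}$, this covers the first case.
\end{proof}

The proof is now complete, and nothing below is needed for it.

\begin{remark}
The enlarged conditions are sharp in the following sense. At $\by=c_{\nu,q}\be_1$ the two values in \eqref{Test} are equal, so the first formula fails. For $n=2$, the second formula and Lemma \ref{Key} force $a_2\ge\rho$. Since $g_2'(\rho)=1-q>0$, they then force $y_1+y_2=g_2(a_2)\ge g_2(\rho)=c_{\nu,q}+\frac q{2-q}c_{\nu,q}$. This fails if $y_2<\frac q{2-q}c_{\nu,q}$ and $y_1$ is close enough to $c_{\nu,q}$. Thus no factor smaller than $\frac q{2-q}$ works in all dimensions.
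\end{remark}

\subsection{Relation to the proximal operator of $|\cdot|^q$}\label{Reading}

In \cite{Lin2025} the number $a_s$ of \eqref{csDef} is written as $\prox_{\nu s|\cdot|^q}(\|\by\|_{(s)})$. To compare the two, apply Lemma \ref{Key} and Theorem \ref{MainTh} in dimension one, with $\nu s$ in place of $\nu$. They show that the only possible nonzero element of this set is $a_s$, and that
\[
\prox_{\nu s|\cdot|^q}(\|\by\|_{(s)})=
\begin{cases}
\{a_s\}, & \text{if }\|\by\|_{(s)}>c_{\nu s,q}=s^{\frac1{2-q}}c_{\nu,q},\\
\{0\}, & \text{if }\|\by\|_{(s)}<c_{\nu s,q}.
\end{cases}
\]
Hence $c_s=\nu q\big(\prox_{\nu s|\cdot|^q}(\|\by\|_{(s)})\big)^{q-1}$ whenever the right-hand side is defined. In the second case of \eqref{Main} it is always defined for $s=n$, because there $\|\by\|_1>nc_{\nu,q}\ge c_{\nu n,q}$.

For $\widetilde{t}(s)\le\|\by\|_{(s)}<c_{\nu s,q}$, the right-hand side would be a negative power of zero. In this range the explicit formulas and worked examples of \cite{Lin2025} for $q\in\{\frac12,\frac23\}$ use the largest root, as \eqref{csDef} does. Such values of $s$ cannot be discarded.

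\begin{example}
Let $\nu=1$, $q=\frac12$ and $\by=(1.6,0.6)^{\top}$. Then $c_{\nu,q}=\frac32$ and $\frac q{2-q}c_{\nu,q}=\frac12$. By the proof of Theorem \ref{MainTh}, the unique minimizer is $\by-c_2{\bf 1}_2$, and it has $s=2$. However, $\|\by\|_{(2)}=2.2<c_{2,1/2}=\frac32\cdot2^{2/3}\approx2.38$, so $\prox_{2|\cdot|^{1/2}}(\|\by\|_{(2)})=\{0\}$.
\end{example}

\begin{remark}
In \cite{Lin2025} the symbol $S_q(\by)$ is also used for the set of all nonzero stationary points, that is, of all $\bu\ne{\bf 0}_n$ with $\by-\bu\in\nu q\|\bu\|_1^{q-1}\partial\|\cdot\|_1(\bu)$. By Lemma \ref{Key}(i), this set too contains every nonzero minimizer. No other property of \eqref{SDef} was used, so Theorem \ref{MainTh} holds with either meaning.
\end{remark}

\section{Conclusions and remarks}\label{Section4}

The characterization of $\prox_{\nu\|\cdot\|_1^q}$ rests on three comparisons of a nonzero minimizer: with a soft-thresholding of $\by$, with the origin, and with the vector given by a larger root. These yield its form, a lower bound on its norm, and the choice of root. The single evaluation \eqref{Test} then excludes the origin when $\|\by\|_\infty>c_{\nu,q}$. In computations, the enlarged conditions of Theorem \ref{MainTh} let more groups be handled without a search over support sizes.

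\end{document}
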